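\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ga}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Particle Gaussian Mixture Filters without Forgetting: Sharp Ensemble Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A particle Gaussian mixture (PGM) filter simulates an ensemble, fits a Gaussian to each of its clusters and applies a Kalman update. Its known convergence result requires perfect clustering and exponential forgetting by the true filter. The ensemble size it prescribes is quadratic in the forgetting time and involves unquantified constants. In this paper, we show that forgetting is unnecessary. If the clusters of the true predicted density are $M$ Gaussians in dimension $D$, the expected largest $L_1$ error over a finite or infinite horizon is at most $10\,(\sum_n MD(8D+\log N_n)/N_n)^{1/2}$, where $N_n$ is the ensemble size at time $n$. No other feature of the model enters, and the bound extends to approximate mixtures. For approximate mixtures we prove a lower bound for all simulation based filters, which matches up to a universal constant when $N_n\le e^D$. For separated modes, an explicit polynomial time procedure replaces perfect clustering. If the true filter does forget, at any rate, a restarted PGM filter is accurate uniformly in time with a fixed ensemble size that is linear in the forgetting time, up to logarithms.
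\end{abstract}

\section{Introduction}

The cost of a simulation based filter is largely decided by the number of model runs it needs. Particle filters are consistent under weak conditions, and under strong mixing even their likelihood estimates need an ensemble only linear in the horizon \cite{CDG}. However, their weights collapse in high dimension unless the ensemble is exponentially large \cite{BBL}. Gaussian sum filters \cite{AS} and the ensemble Kalman filter (EnKF) avoid weighting individual particles by using Kalman updates. For nonlinear models, the EnKF is known to approximate the true filter when the latter is nearly Gaussian \cite{CHSV,CMSV}. These proofs iterate a Lipschitz estimate, so their constants are multiplied at every step.

Raihan and Chakravorty \cite{RC} introduced the PGM filter, which combines particle prediction with a Kalman update of each cluster. They assume Gaussian mixture densities, an exact Kalman update, perfect clustering, and forgetting at a rate $C\rho^n$ for all priors and all measurement sequences. Their Proposition~1 states that the $L_1$ error is then small with high probability at each time, provided the ensembles are large enough. The prescribed size is proportional to $d^2/(\epsilon^2(1-\rho)^2)$ for state dimension $d$ and accuracy $\epsilon$. It also grows with the reciprocal of the smallest mixture weight and with time varying constants that are not estimated. Without forgetting, their argument covers only finitely many steps.

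In this paper, we remove the forgetting assumption and determine the ensemble size. Let $D=d$ for an affine sensor, and let $D$ be the combined dimension of the state and the measurement otherwise. Suppose that the clusters of the true predicted density are $M$ Gaussians. We prove that the PGM density $\hat\pi_n$ and the true filter $\pi_n$ satisfy
\begin{equation}\label{eq:intro}
\Pp\Big(\sup_n\|\hat\pi_n-\pi_n\|>\epsilon\Big)\le\frac4{\epsilon^2}\sum_n\frac{MD(8D+\log N_n)}{N_n},
\end{equation}
where the probability is over the measurements and the particles. Thus squared sampling errors add and are not amplified, however unstable the dynamics may be. The main tool is an entropy inequality for the sample covariance that holds for arbitrary densities with finite variance and entropy. We also allow approximate mixtures, and show that in this setting no simulation based filter can improve on the dependence on $M$, $D$ and $(N_n)$, as long as the ensembles are at most exponentially large.

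Section~\ref{sec:prelim} describes the model and the mixture assumption. Section~\ref{sec:pgm} contains the filter and the main result, Proposition~\ref{P1}. Section~\ref{sec:impl} treats clustering and fixed ensemble sizes. Section~\ref{sec:ex} gives three examples, the last of which proves the lower bound.

\section{Preliminaries: Filtering with Labelled Mixtures}\label{sec:prelim}

The state $x_n\in\R^d$ is a Markov chain with initial law $\pi_0$. Its transition kernels may depend on time. We only need to be able to sample from them and from $\pi_0$. The measurements are
\[
z_n=h(x_n)+v_n\in\R^m,\qquad 1\le n\le T,
\]
with independent centered Gaussian noises of covariance $R_n\succ0$. The horizon $T$ may be infinite. If $h$ is affine, put $y=x$ and $D=d$. Otherwise put $y=(x,z)$ and $D=d+m$. We write $\ga(\mu,P)$ for a Gaussian density and $\|\cdot\|$ for the $L_1$ norm.

Clustering is described by a \emph{labelling rule}, which gives each particle at time $n$ a label $j\in\{1,\dots,M_n\}$. The label may be random. It may depend on the state and label of the particle's parent, on the particle's own value $y$ and the noise that produced it, and on $z_1,\dots,z_{n-1}$. One simulation followed by labelling defines a kernel $K_n$ from $(i,x')$ to $(j,y)$. We label the true state by the same rule, and let $\pi_n$ be the law of $(j_n,x_n)$ given $z_1,\dots,z_n$. Erasing labels can only reduce $L_1$ distances, so our upper bounds also hold for the usual filter.

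A finite measure $\mu$ on $(j,y)$ induces a measure on $(j,x,z)$; when $y=x$, this is done through the sensor. Let $\mu^Z$ be the density of its $z$-marginal, and let $B_z\mu$ be the conditional probability law of $(j,x)$ given $z$. The true filter then satisfies
\[
\pi_n=B_{z_n}(\pi_{n-1}K_n).
\]
A \emph{labelled mixture} is a probability density $p(j,y)=w_jg_j(y)$ in which each $g_j$ is a nondegenerate Gaussian. For such a density, $B_zp$ is computed exactly by a Kalman update of each mode and a Bayes update of the weights.

We measure departures from this form by the R\'enyi divergence
\[
\mathcal D_{1+\lambda}(q\|p)=\frac1\lambda\log\int\Big(\frac{dq}{dp}\Big)^{1+\lambda}dp .
\]
It equals $\log\operatorname{ess\,sup}(dq/dp)$ for $\lambda=\infty$, and is infinite unless $q\ll p$.

\begin{assumption}\label{A1}
There are labelled mixtures $p_n$, depending measurably on $z_1,\dots,z_{n-1}$, and constants $A,\delta\ge0$ and $\lambda_n\in[1,\infty]$ with $\sum_{n\le T}1/\lambda_n\le1$, such that the following holds. With
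\[
\bar\pi_0=\pi_0,\qquad \bar\pi_n=B_{z_n}p_n,\qquad \Delta_n=\mathcal D_{1+\lambda_n}(\bar\pi_{n-1}K_n\|p_n),
\]
we have $\Pp(\sum_{n\le T}\Delta_n>A)\le\delta$.
\end{assumption}

We speak of the \emph{exact case} when each $\pi_{n-1}K_n$ is itself a labelled mixture. We may then take $p_n=\pi_{n-1}K_n$, $\lambda_n=\infty$ and $A=\delta=0$. This case expresses the mixture, Kalman update and perfect clustering hypotheses of \cite{RC}, but imposes them on the true filter only. The density predicted from the \emph{approximate} filter, which is taken to be a mixture in \cite{RC}, is not restricted here.

\section{The PGM Filter without Forgetting}\label{sec:pgm}

We state the algorithm, analyze its error, and then compare the result with bounds for other filters.

\subsection{The Algorithm}
Start from $\hat\pi_0=\pi_0$ and repeat the following steps.
\begin{enumerate}
\item \textbf{Sampling}: Draw $N_n$ independent labelled particles from $\hat\pi_{n-1}K_n$.
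\item \textbf{Clustering}: Group the particles by label. If cluster $j$ has $k_j$ members, let $\hat g_j$ be the Gaussian with their empirical mean and covariance, both normalized by $k_j$. Set $\hat p_n(j,\cdot)=(k_j/N_n)\hat g_j$. Set $\hat p_n(j,\cdot)=0$ instead if the cluster is empty or its covariance is singular.
\item \textbf{Measurement update}: Set $\hat\pi_n=B_{z_n}\hat p_n$. If $\hat p_n=0$, use any fixed labelled mixture.
\end{enumerate}
For an affine sensor this is the filter analyzed in \cite{RC}, apart from the divisor $k_j$ in place of $k_j-1$ and the removal of singular clusters. For a nonlinear sensor, the moments in the Kalman update are computed from simulated measurements.

\subsection{Analysis of the Filter}

For a finite measure $\mu$ and a probability measure $\nu$, define
\[
I(\mu|\nu)=\int\varphi\Big(\frac{d\mu}{d\nu}\Big)d\nu,\qquad \varphi(t)=t\log t-t+1\ge0,
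\]
with $I=\infty$ unless $\mu\ll\nu$. This is the relative entropy when $\mu$ has mass one. For numbers we write $I(a|b)=b\varphi(a/b)$. We first show that fitting a mixture barely increases the expected divergence from any labelled mixture. We then show that prediction and measurement update do not increase it on average.

Let $S$ denote differential entropy. We use two classical results on independent real random variables with finite variances and finite entropies. The first is the entropy power inequality \cite{CT},
\begin{equation}\label{eq:epi}
e^{2S(\xi_1+\dots+\xi_s)}\ge e^{2S(\xi_1)}+\dots+e^{2S(\xi_s)}.
\end{equation}
The second is the logarithmic Hardy--Littlewood--Sobolev inequality \cite{Beck,CL},
\begin{equation}\label{eq:hls}
\E\log|\xi_1-\xi_2|\ge\tfrac12\big(S(\xi_1)+S(\xi_2)\big)-\log2\pi .
\end{equation}
This is the inequality for two densities on the circle, carried to the line by stereographic projection.

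The first lemma is a logarithmic relative of known multilinear determinant inequalities \cite{Gr,Va}. We give a direct proof because the growth of the constant with $D$ matters.

\begin{lemma}\label{L1}
Let $Y_1,\dots,Y_{D+1}$ be independent, with a common density $f$ on $\R^D$ of finite second moment and finite entropy. Let $V$ be the absolute determinant of the matrix with rows $(1,Y_a^\top)$. Then
\[
\E\log V\ge S(f)+\tfrac12\log\big((D+1)!\big)-2.22\,D .
\]
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_s$ be as in \eqref{eq:epi}, with $s\ge2$. Split them into groups of sizes $s_1=\lfloor s/2\rfloor$ and $s_2=\lceil s/2\rceil$, so that $s_1s_2\ge2s^2/9$. By \eqref{eq:epi} and the inequality of arithmetic and geometric means, the sum over group $i$ has entropy at least $\frac12\log s_i$ plus the average entropy in that group. Apply \eqref{eq:hls} to the first sum and the negative of the second, and average over all splits. Since $\log2\pi+\frac14\log\frac92<2.22$, we get
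\begin{equation}\label{eq:sum}
\E\log\Big|\sum_a\xi_a\Big|\ge\frac1s\sum_aS(\xi_a)+\frac12\log s-2.22 .
\end{equation}

Define $V_i$ like $V$, using the first $i$ coordinates of $Y_1,\dots,Y_{i+1}$, and put $V_0=1$. Expansion along the last column gives $V_i=|\sum_{a\le i+1}b_aY_{a,i}|$. The cofactors $b_a$ depend only on the first $i-1$ coordinates of the points. Each $|b_a|$ has the law of $V_{i-1}$ and is almost surely positive.

Given these coordinates, the summands are independent. Their conditional variances and entropies are almost surely finite, because $f$ has finite second moment and entropy. Applying \eqref{eq:sum} conditionally, with $S(b\xi)=S(\xi)+\log|b|$, yields
\[
\E\log V_i\ge\E\log V_{i-1}+S(Y_{1,i}\mid Y_{1,1},\dots,Y_{1,i-1})+\tfrac12\log(i+1)-2.22 .
\]
Sum over $i\le D$ and use the chain rule for entropy.
\end{proof}

\begin{lemma}\label{L2}
Let $g$ be a nondegenerate Gaussian on $\R^D$, and let $f$ be any probability density with $I(f|g)<\infty$. Let $\hat g$ be the Gaussian with the empirical mean and covariance of $k\ge D+1$ independent samples from $f$. Then
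\[
\E\,I(\hat g|g)\le I(f|g)+\frac{2D(D+2)}k .
\]
\end{lemma}
\begin{proof}
Finiteness of $I(f|g)$ implies that $f$ has finite second moment and entropy. Let $\bar Y_k$ be the sample mean, and put
\[
\Sigma_k=\sum_{a\le k}(Y_a-\bar Y_k)(Y_a-\bar Y_k)^\top,\qquad L_k=\tfrac12\E\log\det\Sigma_k .
\]
Since $\log g$ is quadratic, $\int\hat g\log g=k^{-1}\sum_a\log g(Y_a)$, which has expectation $\int f\log g$. Hence $\E I(\hat g|g)-I(f|g)$ equals
\[
c_k:=S(f)-\E S(\hat g)=S(f)-L_k-\frac D2\log\frac{2\pi e}k .
\]
For $k=D+1$ we have $\det\Sigma_k=V^2/k$. Lemma~\ref{L1} and $k!\ge k^ke^{1-k}$ give
\begin{equation}\label{eq:start}
c_{D+1}\le\big(2.22+\tfrac12-\tfrac12\log2\pi e\big)D\le\tfrac43D .
\end{equation}
In particular, $L_k$ is finite for all $k\ge D+1$, since $\Sigma_k$ increases with $k$ and is integrable.

Now let $k\ge D+2$ and $\alpha=(k-1)/k$. Define
\[
\xi=\sqrt\alpha\,\Sigma_{k-1}^{-1/2}(Y_k-\bar Y_{k-1}),\qquad \zeta=\frac{\xi}{\sqrt{1+|\xi|^2}} .
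\]
The identity $\Sigma_k=\Sigma_{k-1}+\alpha(Y_k-\bar Y_{k-1})(Y_k-\bar Y_{k-1})^\top$ gives
\[
\det\Sigma_k=(1+|\xi|^2)\det\Sigma_{k-1},\qquad
|\zeta|^2=\alpha^{-1}(Y_k-\bar Y_k)^\top\Sigma_k^{-1}(Y_k-\bar Y_k).
\]
The $k$ forms $(Y_a-\bar Y_k)^\top\Sigma_k^{-1}(Y_a-\bar Y_k)$ are exchangeable and sum to $D$. Thus $\E|\zeta|^2=D/(k-1)$, whatever $f$ is.

The map $\xi\mapsto\zeta$ is injective, with Jacobian $(1+|\xi|^2)^{-(D+2)/2}$. A change of variables and the maximum entropy property of the Gaussian give
\[
S(f)+\frac D2\log\alpha-L_{k-1}-(D+2)(L_k-L_{k-1})=S(\zeta\mid Y_1,\dots,Y_{k-1})\le\frac D2\log\frac{2\pi e}{k-1}.
\]
Substitute $L_k-L_{k-1}=c_{k-1}-c_k-\frac D2\log\alpha$ and use $-\log\alpha\le1/(k-1)$. This gives
\begin{equation}\label{eq:rec}
(D+2)c_k\le(D+1)c_{k-1}+\frac{D(D+3)}{2(k-1)} .
\end{equation}
The last term is at most $D$. By \eqref{eq:start}, it follows that $c_k\le4D/3$ for all $k\ge D+1$.

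Put $b=2D(D+2)$. We have just shown that $c_k\le b/k$ for $k\le\frac32(D+2)$. For larger $k$, induction, \eqref{eq:rec} and $D(D+3)/2\le b/3$ give
\[
c_k\le\frac b{k-1}\Big(1-\frac2{3(D+2)}\Big)\le\frac b{k-1}\Big(1-\frac1k\Big)=\frac bk .\qedhere
\]
\end{proof}

No higher moment of $f$ appears in Lemma~\ref{L2}. This is what allows the particles to pass through an arbitrary nonlinear model. We next include the mixture weights.

\begin{lemma}\label{L3}
Let $p$ be a labelled mixture with $M$ labels, let $r$ be a measure on $(j,y)$ of mass at most one, and let $W\ge0$ satisfy $I(Wr|p)<\infty$. Make $N$ independent draws from $r$, where the missing mass is the probability of discarding a draw. Form $\hat p$ as in the clustering step. Then
\[
\E\,I(W\hat p|p)\le I(Wr|p)+e(W),\qquad e(W)=\frac MN\big[(2D^2+4D+1+D\log N)W+D\big].
\]
\end{lemma}
\begin{proof}
The case $W=0$ is trivial. Otherwise write $r(j,\cdot)=r_jf_j$, with $f_j$ a probability density. Then
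\begin{equation}\label{eq:split}
I(Wr|p)=\sum_j\big[I(Wr_j|w_j)+Wr_jI(f_j|g_j)\big],
\end{equation}
and the same decomposition applies to $\hat p$. A label with $r_j=0$ contributes $w_j$ to both. For any other label put $\hat r_j=k_j/N$. Given $k_j$, the members of the cluster are independent with density $f_j$. Almost surely, the cluster is retained exactly when $k_j>D$. By Lemma~\ref{L2},
\[
\E\big[W\hat r_j1_{\{k_j>D\}}I(\hat g_j|g_j)\big]\le Wr_jI(f_j|g_j)+\frac{2WD(D+2)}N .
\]
Since $k_j$ is binomial and $\log t\le t-1$,
\[
\E I(W\hat r_j|w_j)-I(Wr_j|w_j)=W\,\E\Big[\hat r_j\log\frac{\hat r_j}{r_j}\Big]\le\frac{W\operatorname{Var}\hat r_j}{r_j}\le\frac WN .
\]
Finally, removing a cluster with $1\le k_j\le D$ changes its weight term by
\[
I(0|w_j)-I(W\hat r_j|w_j)=\hat r_j\Big(W-W\log W+W\log\frac{w_j}{\hat r_j}\Big)\le\frac DN(1+W\log N).
\]
Add the three bounds and sum over $j$.
\end{proof}

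We also need some standard facts. Write $\He^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and write $|\mu|$ for total mass.

\begin{lemma}\label{L4}
Let $\mu$ be a finite measure, let $p,q$ be probability measures, and let $K$ be a Markov kernel. Then:
\begin{enumerate}
\item[(a)] $I(\mu K|pK)\le I(\mu|p)$ and $\He^2(\mu,p)\le I(\mu|p)$.
\item[(b)] $I(\mu|p)\le(1+1/\lambda)I(\mu|q)+|\mu|\,\mathcal D_{1+\lambda}(q\|p)$.
\item[(c)] For $a,b\ge0$, we have $\He^2(aq,bp)\ge b\big[1-(\int\sqrt{dq\,dp})^2\big]\ge b\|q-p\|^2/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Jensen's inequality and $\varphi(t)\ge(\sqrt t-1)^2$.

For (b), assume that the right side is finite. Put $u=\log(dq/dp)$ and $\Delta=\mathcal D_{1+\lambda}(q\|p)$. Then $I(\mu|p)=I(\mu|q)+\int u\,d\mu$. If $\lambda=\infty$, use $u\le\Delta$. Otherwise integrate $ts\le\varphi(t)+e^s-1$ against $q$, with $t=d\mu/dq$ and $s=\lambda(u-\Delta)$, and note that $\int e^sdq=1$.

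For (c), minimize $a+b-2\sqrt{ab}\int\sqrt{dq\,dp}$ over $a$. The last inequality is Cauchy--Schwarz applied to $|q-p|=|\sqrt q-\sqrt p|(\sqrt q+\sqrt p)$.
\end{proof}

A Bayes update can magnify an error for particular measurements. To average over the measurements, we use the classical device of unnormalized filters under a reference probability. Let $\cF_n$ be generated by the measurements and particles up to time $n$. Under $\bar\Pp$, the algorithm runs as before, but $z_n$ has density $p_n^Z$ given $\cF_{n-1}$ and the particles of step $n$. This density is everywhere positive. Set
\[
W_n=\prod_{k\le n}\frac{\hat p_k^Z(z_k)}{p_k^Z(z_k)},\qquad
W_n^*=\prod_{k\le n}\frac{(\pi_{k-1}K_k)^Z(z_k)}{p_k^Z(z_k)} .
\]
Under $\Pp$, the conditional density of $z_n$ is $(\pi_{n-1}K_n)^Z$. Hence $W_n^*=d\Pp/d\bar\Pp$ on $\cF_n$. Since $|\hat p_n|\le1$, the process $W_n$ is a $\bar\Pp$-supermartingale. Define
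\[
\Phi_n=I(W_n\hat\pi_n|\bar\pi_n),\qquad \Phi_n^*=I(W_n^*\pi_n|\bar\pi_n),\qquad
\eta=\sum_{n\le T}\frac{M_nD(8D+\log N_n)}{N_n}.
\]
Finally, let $\bar\tau=\sup\{n\le T:\Delta_1+\dots+\Delta_n\le A\}$. This is a stopping time because $\Delta_n$ is $\cF_{n-1}$-measurable.

\begin{lemma}\label{L5}
For every bounded stopping time $\tau\le\bar\tau$,
\[
\bar\E\Phi_\tau\le\Pi\,(\eta+A),\qquad \bar\E\Phi^*_\tau\le\Pi A,\qquad\text{where }\Pi=\prod_{n\le T}(1+1/\lambda_n)\le e .
\]
\end{lemma}
\begin{proof}
Disintegration with respect to $z$ gives, for every finite $\mu\ll p_n$,
\begin{equation}\label{eq:dis}
\int I\Big(\frac{\mu^Z(z)}{p_n^Z(z)}B_z\mu\,\Big|\,B_zp_n\Big)p_n^Z(z)\,dz=I(\mu|p_n).
\end{equation}
When $y=x$, this also uses the fact that attaching the same sensor to both measures does not change their density ratio.

Let $e_n$ be the function in Lemma~\ref{L3} for $M_n$ and $N_n$. On $\{\tau\ge n\}$, apply \eqref{eq:dis} with $\mu=W_{n-1}\hat p_n$, and then Lemma~\ref{L3}. Next apply Lemma~\ref{L4}(b) with $q=\bar\pi_{n-1}K_n$, followed by Lemma~\ref{L4}(a). We obtain
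\begin{align}
\bar\E[\Phi_n|\cF_{n-1}]&\le I(W_{n-1}\hat\pi_{n-1}K_n|p_n)+e_n(W_{n-1})\nonumber\\
&\le(1+1/\lambda_n)\Phi_{n-1}+W_{n-1}\Delta_n+e_n(W_{n-1}).\label{eq:step}
\end{align}
Since $\Phi_0=0$, induction shows that these divergences are almost surely finite, as Lemma~\ref{L3} requires. Dividing by $\prod_{k\le n}(1+1/\lambda_k)$ and summing gives
\[
\bar\E\Phi_\tau\le\Pi\;\bar\E\sum_{n\le\tau}\big[W_{n-1}\Delta_n+e_n(W_{n-1})\big].
\]
Each $e_n$ is affine and increasing, and $\bar\E W_{n-1}\le1$. So the terms $e_n$ contribute at most $\sum_ne_n(1)\le\eta$ to the expectation. The process
\[
W_n\Big(A-\sum_{k\le n}\Delta_k\Big)+\sum_{k\le n}W_{k-1}\Delta_k,
\]
stopped at $\tau$, is a supermartingale that starts from $A$, and its first term is nonnegative. So the remaining terms contribute at most $A$.

For $\Phi^*$, repeat the argument with $\mu=W_{n-1}^*\pi_{n-1}K_n$. There is no fitting step, so $e_n$ is absent.
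\end{proof}

We can now prove the main result.

\begin{proposition}\label{P1}
Let Assumption~\ref{A1} hold, with $T\le\infty$. For every $\epsilon>0$,
\begin{equation}\label{eq:main}
\Pp\Big(\sup_{n\le T}\|\hat\pi_n-\pi_n\|>\epsilon\Big)\le\delta+\frac{22(\eta+2A)}{\epsilon^2},\qquad
\E\sup_{n\le T}\|\hat\pi_n-\pi_n\|\le2\delta+10\sqrt{\eta+2A}.
\end{equation}
In the exact case, the probability is at most $4\eta/\epsilon^2$.
\end{proposition}
\begin{proof}
By Lemma~\ref{L4}(c), the triangle inequality for $\He$, and Lemma~\ref{L4}(a),
\begin{equation}\label{eq:transfer}
W_n^*\|\hat\pi_n-\pi_n\|^2\le4\He^2(W_n\hat\pi_n,W_n^*\pi_n)\le8(\Phi_n+\Phi_n^*).
\end{equation}
Fix a finite $T'\le T$. Let $\tau$ be the minimum of $T'$, $\bar\tau$ and the first time at which the error exceeds $\epsilon$. Lemma~\ref{L5} gives
\[
\epsilon^2\,\Pp(\|\hat\pi_\tau-\pi_\tau\|>\epsilon)\le\bar\E\big[W_\tau^*\|\hat\pi_\tau-\pi_\tau\|^2\big]\le8e(\eta+2A).
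\]
Since $\Pp(\bar\tau<T')\le\delta$ and $8e<22$, letting $T'$ increase to $T$ proves the first bound. The second follows by integrating the first, capped at one, over $0<\epsilon<2$.

In the exact case, $\bar\Pp=\Pp$, $\bar\pi_n=\pi_n$ and $\Pi=1$. Lemma~\ref{L4} then gives $\|\hat\pi_n-\pi_n\|^2\le4\Phi_n$, which we use in place of \eqref{eq:transfer}.
\end{proof}

\begin{remark}
\textbf{Infinite horizon:} Suppose that $M_n\le M$, and take $N_n=N\lceil n\log^3(n+1)\rceil$. Then $\eta=O(MD(D+\log N)/N)$ for $T=\infty$. In the exact case, the PGM density therefore converges to the true one as $N\to\infty$, simultaneously at all times and without any forgetting.
\end{remark}

\begin{remark}
\textbf{Dimension and conditioning:} In the exact case, $MD^2T/\epsilon^2$ particles per step suffice over $T$ steps, up to a logarithm. The mixture weights, the condition numbers of the modes and the size of the measurement noise play no role. For an affine sensor, neither does the number of measurements.
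\end{remark}

\begin{remark}
\textbf{Meaning of the probability:} The result of \cite{RC} concerns a fixed measurement record, and its ensemble sizes depend on that record. Here the sizes are chosen in advance, and the probability includes the measurements generated by the model.
\end{remark}

\subsection{Relationship to Bounds for other Filters}

For Gaussian mixture particle methods with shrinking components, convergence was studied by Crisan and Li \cite{CrLi} and by Popov and Zanetti \cite{PZ}. There the number of modes grows with the ensemble. For linear Gaussian models, Al-Ghattas, Bao and Sanz-Alonso \cite{ABS} analyze an EnKF that resamples from a fitted Gaussian, with constants that grow in time. Time uniform bounds for square root filters with linear, noise free dynamics appear in \cite{CSW}. Jorgensen et al.\ \cite{JBHM} treat nonlinear transport filters over a finite horizon, and measure the distance to the mean field limit of the algorithm.

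The closest comparisons with the true nonlinear filter are \cite{CHSV,CMSV}. They concern the EnKF and a single Gaussian, and they use weighted total variation where we use a R\'enyi divergence, so their statements are not special cases of ours. Their constants depend on the model and come from a Gr\"onwall argument. The constants in \eqref{eq:main} are absolute.

Relative entropy was used to analyze projected filters by Boyen and Koller \cite{BK}. They take the divergence in the opposite direction, assume a bound on each projection error, and use mixing. That exact moment matching does not increase $I(\cdot|g)$ for a Gaussian $g$ is classical information geometry \cite{Cs}. Lemma~\ref{L2} supplies the finite sample version. The series $\sum1/N_n$ is known to govern the repeated refitting of a Gaussian to its own samples \cite{Sh,XHC,Ott}. That is the special case of our setting with one mode, a constant state and uninformative measurements.

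\section{Implementation}\label{sec:impl}

\subsection{Clustering without Given Labels}

Labels are often supplied by the simulator, as in Section~\ref{sec:ex}. When they are not, they can be computed if the modes are separated. We use distance based clustering of the kind familiar from static mixture learning \cite{Da}. The additional difficulty here is that the particles are not drawn from the mixture itself.

\begin{assumption}\label{A2}
Assumption~\ref{A1} holds with labels erased: $K_n$ is the unlabelled kernel, and the $y$-marginal $p_n^\circ$ replaces $p_n$ in the definitions of $\bar\pi_n$ and $\Delta_n$. Moreover, there are $w_0,\sigma_-,\sigma_+>0$ such that, for $n\le\bar\tau$, the at most $M_n$ modes $w_j\ga(\mu_j,P_j)$ of $p_n$ satisfy
\[
w_j\ge w_0,\qquad \sigma_-^2I\preceq P_j\preceq\sigma_+^2I,\qquad |\mu_i-\mu_j|\ge20\frac{\sigma_+}{\sigma_-}\varrho_n\quad(i\ne j),
\]
where $\varrho_n=\sigma_+(\sqrt D+\sqrt{2\log N_n})$.
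\end{assumption}

The following procedure uses only $w_0$ and $\sigma_+$, and runs in polynomial time.
\begin{enumerate}
\item \textbf{Pilot}: Draw $N_n$ predicted particles. Call one \emph{dense} if at least $w_0N_n/2$ of them lie within distance $2\varrho_n$ of it.
\item \textbf{Gates}: Greedily choose a maximal set of dense points whose mutual distances exceed $6\varrho_n$. The gates $G_j$ are the balls of radius $4\varrho_n$ around them.
\item \textbf{Fit}: Draw $N_n$ new predicted particles. Label each by the first gate containing it, and discard those in no gate. Fit and update as before.
\end{enumerate}

\begin{proposition}\label{P2}
Under Assumption~\ref{A2}, this filter satisfies, with a universal constant $C$,
\[
\Pp\Big(\sup_{n\le T}\|\hat\pi_n-\pi_n\|>\epsilon\Big)\le\delta+C(\eta+A)\Big(\frac1{\epsilon^2}+\frac1{w_0}\Big).
\]
\end{proposition}
\begin{proof}
We may assume that $N_nw_0\ge100$ for all $n$, since otherwise $\eta/w_0\ge0.08$. Define $W_n,W_n^*,\Phi_n,\Phi_n^*$ with labels erased. Fix a step $n\le\bar\tau$ and suppress its index. Put $r=\hat\pi_{n-1}K_n$, $W=W_{n-1}$ and $\Psi=I(Wr|p^\circ)$. Let $E_j$ be the ball of radius $\varrho$ around $\mu_j$. Gaussian concentration gives $g_j(E_j^c)\le1/N$.

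Call the pilot \emph{typical} if each $E_j$ contains at least $w_0N/2$ of its points, and fewer than $w_0N/2$ lie outside $\bigcup E_j$. Suppose that $\Psi\le w_0/200$. Lemma~\ref{L4}(a),(c) give $\He(r,p^\circ)\le0.1\sqrt{w_0}$. Since $|\sqrt{r(E)}-\sqrt{p^\circ(E)}|\le\He(r,p^\circ)$ for every set $E$, we get
\[
r(E_j)\ge\tfrac34w_0,\qquad r\big((\textstyle\bigcup E_j)^c\big)\le0.04\,w_0 .
\]
By Chebyshev's inequality, the pilot is atypical with probability at most $13M/(w_0N)$.

For a typical pilot, all its points in $\bigcup E_j$ are dense, and every dense point is within $3\varrho$ of some $\mu_j$. Thus exactly one center is chosen for each mode. After renumbering, the gates are disjoint, $G_j\supset E_j$, and $G_j$ lies within $7\varrho$ of $\mu_j$. On $G_j$, for $i\neq j$,
\[
\frac{g_i}{g_j}\le\Big(\frac{\sigma_+}{\sigma_-}\Big)^D\exp\Big(\frac{(49-169)\varrho^2}{2\sigma_-^2}\Big)\le N^{-2}.
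\]
Hence $p^\circ\le(1+1/N)w_jg_j$ on $G_j$. The gated particles are drawn from $r'(j,\cdot)=r1_{G_j}$. With $G=\bigcup G_j$, we have
\[
I(Wr'|p)\le\int_G\varphi\Big(\frac{Wr}{p^\circ}\Big)p^\circ+p^\circ(G^c)+\frac WN\le\Psi+\frac{1+W}N .
\]

Let $\tau_0$ be the first step at which $\Psi>w_0/200$ or the pilot is atypical. Put $\Phi_n'=\Phi_n$ for $n<\tau_0$, and $\Phi'_{\tau_0}=w_0/200$. We claim that on $\{n\le\bar\tau\wedge\tau_0\}$,
\[
\bar\E[\Phi_n'|\cF_{n-1}]\le\Psi+\frac{1+W+M}N+e_n(W).
\]
If $\Psi>w_0/200$, this is immediate. Otherwise it follows from the two estimates above, \eqref{eq:dis}, Lemma~\ref{L3}, and Lemma~\ref{L4}(a) applied to erasing labels.

The quantity $\Psi$ is bounded as in \eqref{eq:step}. The proof of Lemma~\ref{L5} therefore gives $\bar\E\Phi_\tau'\le C(\eta+A)$ for every bounded stopping time $\tau\le\bar\tau\wedge\tau_0$. Since $W^*_\tau\le2+2(\sqrt{W^*_\tau}-1)^2\le2+2\Phi^*_\tau$, we have
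\[
\Pp(\tau=\tau_0)\le2\bar\Pp(\tau=\tau_0)+2\bar\E\Phi^*_\tau\le\frac{400}{w_0}\bar\E\Phi_\tau'+2eA .
\]
Now take the stopping time in the proof of Proposition~\ref{P1}, stopped also at $\tau_0$, and use \eqref{eq:transfer} on $\{\tau<\tau_0\}$.
\end{proof}

\subsection{A Fixed Ensemble Size}

Forgetting allows the ensemble size to stay bounded over an infinite horizon. We use the limited memory idea \cite{Ja}. In this subsection, distances refer to state marginals. Let $\pi_{s,n}$ be the law of $x_n$ given only $z_{s+1},\dots,z_n$, and put
\[
\beta(L)=\sup_{n-s>L}\E\|\pi_{s,n}-\pi_n\| .
\]
Maintain $N$ independent simulations of the state that never see a measurement. At each time $s=0,L,2L,\dots$, launch a PGM filter with these as its first parents, and run it for $2L$ steps with $N$ particles. At time $n$, report the copy whose age lies in $(L,2L]$, or the first copy if $n\le L$. This takes at most $3N$ model runs per step.

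\begin{proposition}\label{P3}
Suppose that Assumption~\ref{A1} holds on each of these windows, started from the unconditional law of $x_s$, with common constants $A,\delta$ and at most $M$ modes. Then
\[
\sup_n\E\|\hat\pi_n-\pi_n\|\le\beta(L)+2\delta+10\Big(\frac{2LMD(8D+\log N)}N+2A\Big)^{1/2}.
\]
\end{proposition}
\begin{proof}
The first parents of the copy launched at time $s$ are independent draws from the law of $x_s$, and are independent of the true trajectory and its measurements. Proposition~\ref{P1} therefore bounds the distance of this copy from $\pi_{s,n}$. For $s>0$, add $\beta(L)$. For $s=0$, we have $\pi_{0,n}=\pi_n$.
\end{proof}

Any decay of $\beta$ to zero suffices. The forgetting assumption of \cite{RC} gives $\beta(L)\le2C\rho^L$. In the exact case, accuracy $\epsilon$ is then reached as soon as $N$ is a sufficiently large universal multiple of
\[
\frac{MD(D+\log N)\log(2+C/\epsilon)}{\epsilon^2(1-\rho)} .
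\]
The forgetting time enters to the first power, and $C$ enters only through a logarithm.

\section{Examples}\label{sec:ex}

\subsection{Example 1: State Dependent Regimes}
Let the transition from $x'$ be $\sum_{j\le M}a_{n,j}(x')\ga(\mu_{n,j},P_{n,j})$, with arbitrary measurable probabilities $a_{n,j}$. Let $h$ be affine, and label each particle by the regime that was drawn. Every predicted density is a labelled mixture, so \eqref{eq:intro} holds. The modes may overlap and have arbitrarily small weights.

\subsection{Example 2: Perturbed Linear Systems}
Let $x_n=F_nx_{n-1}+b_n(x_{n-1})+\xi_n$ with $\xi_n\sim\ga(0,Q_n)$ and $Q_n\succ0$, and let $h(x)=Hx+c(x)$. Suppose that
\[
\sup|Q_n^{-1/2}b_n|^2+\sup|R_n^{-1/2}c|^2\le\alpha_n^2,\qquad \alpha=\sum_{n\le T}\alpha_n<\infty .
\]
Let $\pi_0$ be a mixture of $M$ Gaussians, and let each particle inherit its parent's label. Take $p_n$ to be the predicted mixture of the linear model with $b_n=0$ and $c=0$.

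The formula for the R\'enyi divergence of a Gaussian shift, applied to the two noises in turn, and Jensen's inequality give $\Delta_n\le(1+\lambda_n)\alpha_n^2/2$. With $\lambda_n=\alpha/\alpha_n$, Assumption~\ref{A1} holds with $A=\alpha^2$ and $\delta=0$. The expected largest error is at most $10\sqrt{\eta+2\alpha^2}$. No stability or observability condition is placed on $F_n$ and $H$.

\subsection{Example 3: A Lower Bound for All Simulation Based Filters}

A \emph{simulation based filter} knows $\pi_0$ and the sensor, and may draw at most $N_n$ times from the labelled kernel $K_n$. It may choose the input states adaptively and in any order, after seeing all the measurements. Its computation is unrestricted.

For a single density, the sample complexity $Md^2/\epsilon^2$ is known up to logarithms \cite{Ash}. We show that the costs of different time steps add. The proof uses Assouad's method \cite{Ts}.

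\begin{proposition}\label{P4}
Let $d\ge4$, $2\le M\le e^d$ and $T<\infty$. Put
\[
\kappa=\sum_{n\le T}\frac{Md^2}{N_n},\qquad \gamma=\frac d{d+\log\max_nN_n},
\]
and suppose that $\kappa\le1$. There is a finite family of models on $\R^d$, with a common initial law and a common scalar linear sensor, with the following properties. Each model satisfies Assumption~\ref{A1} with at most $M$ modes, $A=\kappa^2$ and $\delta=\kappa$. Every simulation based filter has, on some member of the family,
\[
\E\|\hat\pi_T-\pi_T\|\ge c\,\gamma\sqrt\kappa ,
\]
even for the state marginal. Here $c>0$ is universal.
\end{proposition}

On the same family, Proposition~\ref{P1} bounds the PGM error by $C\sqrt{\kappa/\gamma}$. If all $N_n\le e^d$, then $\gamma\ge1/2$ and the bounds match up to a universal factor. The terms $A$ and $\delta$ contribute only $O(\kappa)$ to the upper bound, so it is the sampling term that is sharp.

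\begin{proof}
\emph{Construction.} Put $k=d-2$, $\ell=\binom k2\ge d^2/16$ and $J=\lfloor M/2\rfloor\ge M/3$. For a large universal constant $C_0$, set
\[
R=\frac{C_0d}\gamma,\qquad a_n=\frac{\gamma^2Md^2}{1536\,C_0^2N_n},\qquad a=\sum_na_n,\qquad \theta_n^2=\frac{a_n}\ell .
\]
Enlarging $C_0$ makes $a$ smaller than any prescribed universal constant. The constants $C$ below do not depend on $C_0$. Since $\log(1/a_n)\le\log(1536C_0^2)+3d/\gamma$, for large $C_0$ we have
\begin{equation}\label{eq:par}
\theta_n^2N_nR^2\le J\ell/2,\qquad 2^{k+1}e^{-R/5}\le a_n^2 .
\end{equation}

Let $\nu$ be the standard Gaussian on $\R^k$ conditioned on $\mathcal B=\{|s|^2\le R\}$. Under $\nu$, the monomials $s_is_{i'}$ with $i<i'$ are centered and orthogonal. Their second moments lie in $[\frac12,1]$ and their fourth moments are at most $9$. Indeed, conditioning only reduces the radius, and $\mathcal B^c$ has Gaussian measure at most $1/C_0$.

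The models are indexed by signs $\omega=(\omega_{n,j,i,i'})$, with $n\le T$, $j\le J$ and $i<i'\le k$. Define
\[
\chi_{n,j}(s)=\theta_n\sum_{i<i'}\omega_{n,j,i,i'}s_is_{i'}=\tfrac12s^\top\Theta_{n,j}s .
\]
The symmetric matrix $\Theta_{n,j}$ has zero trace and $\|\Theta_{n,j}\|_F^2=2a_n$.

The state is $x=(s,t_1,t_2)$, and the sensor measures $t_2$ with unit noise variance. A large spacing $L$ will be chosen last. Initially $j$ is uniform, $s\sim\nu$ independently, and $(t_1,t_2)=(jL,0)$. The transition at time $n$ has three stages.
\begin{enumerate}
\item Let $jL$ be the point of $\{L,\dots,JL\}$ nearest to $t_1$. If $s\notin\mathcal B$, replace $s$ by a draw from $\nu$.
\item Draw $u_n\in\{-1,1\}$ with probability $e^{u_n\chi_{n,j}(s)}/(2\cosh\chi_{n,j}(s))$. The label is $(j,u_n)$.
\item Draw $t_1$ from $\ga(jL,1)$ conditioned on $|t_1-jL|<L/2$, and draw $t_2$ from $\ga(u_nL,1)$.
\end{enumerate}
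Along the true trajectory $(j,s)$ is constant. Denote its law by $\mu$.

\emph{Step 1: expansion of the posterior.} Give $\omega$ the uniform prior. Under an auxiliary law $\Pp_0$, let $\omega$, $(j,s)\sim\mu$ and $u=(u_1,\dots,u_T)$ be independent, with $\omega$ and $u$ uniform. Put
\[
F=\prod_n\big(1+u_n\tanh\chi_{n,j}(s)\big),\qquad G=\sum_nu_n\chi_{n,j}(s),\qquad Z=\E_0[F\mid\omega,u].
\]
The actual law of $(\omega,j,s,u)$ has density $F$ with respect to $\Pp_0$.

Let $b=(a/\ell)\sum_{i<i'}s_i^2s_{i'}^2$, so that $\E_0b\le a$ and $\E_0b^2\le9a^2$. Given $(j,s)$, the variables $X_n=u_n\tanh\chi_{n,j}(s)$ are independent and centered under $\Pp_0$, and their variances sum to at most $b$. Hence
\[
\E_0[F^2\mid j,s]\le e^b,\qquad \E_0\Big[\big(F-1-\textstyle\sum_nX_n\big)^2\Bigm| j,s\Big]\le e^b-1-b .
\]
The conditional mean of $|F-1-\sum X_n|$ is thus at most $b$ if $b\le1$. If $b>1$, it is at most $2+\sqrt b\le3b$ by the triangle inequality. Using $|\tanh\chi-\chi|\le\chi^2$ and $\E_0[G\mid\omega,u]=0$, we obtain
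\begin{equation}\label{eq:exp}
\E_0|F-1-G|\le4a,\qquad \E_0|Z-1|\le4a .
\end{equation}

\emph{Step 2: the risk.} Reveal $u$ to the algorithm, which can only help it. Let $\mathcal T$ consist of $u$, the measurements, and the algorithm's random choices and draws. We extend $\Pp_0$ by giving $\mathcal T$ its actual conditional law given $(\omega,u)$.

Since $t_1$ determines $j$, an estimate of $\pi_T$ yields an estimate $\hat\mu$ of the posterior of $(j,s)$ with no larger error. Given $u$, the measurements are independent of $(j,s)$. The posterior given the measurements is therefore an average of the posteriors given $u$. Its expected distance from the posterior $F\mu/Z$ given the true $u$ is at most $4\Pp(\operatorname{sign}z_n\ne u_n\text{ for some }n)$. This is at most $a$ for large $L$. By \eqref{eq:exp}, the risk averaged over $\omega$ is at least
\begin{equation}\label{eq:risk}
\E_0\|Z\hat\mu-F\mu\|-a\ge\E_0\|\hat\mu-(1+G)\mu\|-9a\ge\tfrac12\E_0|G-G'|-9a .
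\end{equation}
Here $G'$ is built from a conditionally independent copy $\omega'$ of $\omega$ given $\mathcal T$.

Let $P_\omega$ be the law of $\mathcal T$ given $\omega$ under $\Pp_0$. Let $\omega^\iota$ be obtained by flipping the sign with index $\iota=(n,j,i,i')$. The flip affects only stage 2 of the draws made at time $n$ in mode $j$. Since $(\log\cosh)''\le1$, each such draw contributes at most $2\theta_n^2s_i^2s_{i'}^2$ to the relative entropy, where $s\in\mathcal B$. Sum over the $J\ell$ indices with time $n$. The chain rule and \eqref{eq:par} give
\[
\sum_\iota I(P_\omega|P_{\omega^\iota})\le\theta_n^2N_nR^2\le J\ell/2 .
\]
Let $m_\iota=\E_0[\omega_\iota|\mathcal T]$, and let $P_\pm$ be the laws of $\mathcal T$ given $\omega_\iota=\pm1$. By the joint convexity of $\He^2$,
\[
\E_0m_\iota^2=\int\frac{(dP_+-dP_-)^2}{2(dP_++dP_-)}\le\He^2(P_+,P_-)\le\E_0I(P_\omega|P_{\omega^\iota}).
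\]
Thus $\sum_\iota\E_0(\omega_\iota-\omega'_\iota)^2=2\sum_\iota(1-\E_0m_\iota^2)\ge J\ell$ for each $n$.

The likelihood of $\mathcal T$ factors over the time index of the signs. Signs belonging to different times are therefore independent given $\mathcal T$. Together with the orthogonality of the monomials, this gives
\[
\E_0(G-G')^2\ge\frac1{2J}\sum_n\theta_n^2J\ell=\frac a2 .
\]
Given $(j,s,u)$, the variable $G$ is a weighted sum of independent signs with variance $b$. So $\E_0G^4\le3\E_0b^2\le27a^2$, and $\E_0(G-G')^4\le432a^2$. H\"older's inequality yields
\[
\E_0|G-G'|\ge\frac{(a/2)^{3/2}}{(432a^2)^{1/2}}\ge\frac{\sqrt a}{60}.
\]
By \eqref{eq:risk}, the average risk is at least $\sqrt a/120-9a$.

\emph{Step 3: the family.} Put $\Lambda_{n,j}=I-\sum_{n'\le n}u_{n'}\Theta_{n',j}$. Let $\mathcal E$ be the event that $\|\Lambda_{n,j}-I\|_F>1/10$ for some $n$ and $j$. Under $\Pp_0$, the $\ell$ entries of $\Lambda_{T,j}$ above the diagonal are independent. Each is a weighted sum of independent signs with variance $a/\ell$. Hence
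\[
\E_0\exp\big(\ell\|\Lambda_{T,j}-I\|_F^2/(8a)\big)\le2^{\ell/2}.
\]
Doob's inequality and $J\le e^{4\ell}$ give $\Pp_0(\mathcal E)\le J2^{\ell/2}e^{-\ell/(800a)}\le a^4/e$ for small $a$. The actual probability of $\mathcal E$, averaged over $\omega$, is then
\[
\E_0[F1_{\mathcal E}]\le\Pp_0(b>1)+\sqrt{e\,\Pp_0(\mathcal E)}\le10a^2 .
\]
Our family consists of those $\omega$ for which $\mathcal E$ has probability at most $a/2$. The others have prior mass at most $20a$, and contribute at most $40a$ to the average risk. For every algorithm, some member of the family therefore has risk at least
\[
\sqrt a/120-49a\ge\sqrt a/200=c\gamma\sqrt\kappa .
\]

\emph{Step 4: verification of Assumption~\ref{A1}.} Take $L$ so large that $u_nz_n\ge L/2$ for all $n$, except with probability $a/2$. It suffices to bound $\sum\Delta_n$ when this holds and $\mathcal E$ does not, since the remaining probability is at most $a\le\kappa$.

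To define $p_n$ from the measurements, compute $\Lambda_{n-1,j}$ with $\operatorname{sign}z_{n'}$ in place of $u_{n'}$. If some $\|\Lambda_{n-1,j}-I\|_F>1/10$, let $p_n$ be any fixed labelled mixture. Otherwise put $g_j=\ga(0,\Lambda_{n-1,j}^{-1})$, and take probabilities $w_j\propto(\det\Lambda_{n-1,j})^{-1/2}$. Write $\E_*$ for expectation under $w_jg_j(s)$, and put $\chi=\chi_{n,j}(s)$ and $\Gamma=\E_*\cosh\chi$. Define
\[
p_n\big((j,u_n),x\big)=\frac{w_jg_j(s)e^{u_n\chi}}{2\Gamma}\,\ga(jL,1)(t_1)\,\ga(u_nL,1)(t_2).
\]
Since $\Lambda_{n-1,j}\pm\Theta_{n,j}\succ0$, this is a labelled mixture with $2J\le M$ modes.

Let $n\ge2$. As $L\to\infty$, the weight that $\bar\pi_{n-1}$ gives to the wrong value of $u_{n-1}$ tends to zero. So does the probability of decoding $j$ incorrectly in stage 1. After that stage, the density of $(j,s)$ thus converges uniformly on $\{1,\dots,J\}\times\mathcal B$ to
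\[
w_j\big(g_j+g_j(\mathcal B^c)\nu\big),
\]
which is bounded away from zero there. For $n=1$ this is the exact density. The convergence is uniform over the histories under consideration, because there are finitely many sign patterns and $|z_{n-1}|\ge L/2$.

The eigenvalues of $\Lambda_{n-1,j}$ lie in $[0.9,1.1]$. Hence $\nu/g_j\le2(10/9)^{k/2}e^{R/20}$ on $\mathcal B$. Markov's inequality for $e^{|s|^2/4}$ gives $g_j(\mathcal B^c)\le(9/4)^{k/2}e^{-R/4}$. By \eqref{eq:par}, $g_j(\mathcal B^c)\nu\le a_n^2g_j$. The truncation in stage 3 multiplies the density by at most a factor that tends to one. For large $L$, we conclude that
\begin{equation}\label{eq:ratio}
\psi:=\frac{d(\bar\pi_{n-1}K_n)}{dp_n}\le(1+2a_n^2)\frac\Gamma{\cosh\chi}.
\end{equation}

Under $g_j$, we can write $\chi=\frac12\sum_i\beta_i\xi_i^2$ with independent standard Gaussians $\xi_i$. Here $\sum\beta_i^2\le Ca_n$. Since $\Theta_{n,j}$ has zero trace, we also have
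\[
\Big|\sum_i\beta_i\Big|=\big|\operatorname{tr}\Theta_{n,j}(\Lambda_{n-1,j}^{-1}-I)\big|\le C\sqrt{a_n}.
\]
The moment generating function $\prod_i(1-t\beta_i)^{-1/2}$ of $\chi$ is therefore bounded by a universal constant for $|t|\le1/(C\sqrt{a_n})$. It follows that $\E_*(\cosh\chi-1)^2\le Ca_n^2$, and in particular $\psi\le1+Ca_n$.

For a random variable $U\ge1$ with an independent copy $U'$,
\[
\E U\,\E U^{-1}-1=\tfrac12\E\frac{(U-U')^2}{UU'}\le\operatorname{Var}U .
\]
Taking $U=\cosh\chi$ and using \eqref{eq:ratio}, we find
\[
\int(\psi-1)^2dp_n\le(1+2a_n^2)^2\,\Gamma\,\E_*\frac1{\cosh\chi}-1\le Ca_n^2 .
\]
Choose $\lambda_n=a/a_n$, so that $\sum1/\lambda_n=1$ and $(1+Ca_n)^{\lambda_n}\le2$. Taylor's formula gives
\[
\psi^{1+\lambda_n}\le1+(1+\lambda_n)(\psi-1)+\lambda_n(1+\lambda_n)(\psi-1)^2 .
\]
Integrating against $p_n$ yields $\Delta_n\le C(1+\lambda_n)a_n^2\le2Caa_n$. Hence $\sum_n\Delta_n\le2Ca^2\le\kappa^2$ for large $C_0$.
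\end{proof}

\section{Conclusions}

The error of the PGM filter has been bounded by the square root of $\sum_nM_nD(D+\log N_n)/N_n$, together with a term for the departure from the mixture form. The constants are absolute, and no forgetting is required. For approximate mixtures and ensembles of size at most $e^D$, no simulation based filter has a better worst case rate. Separated modes can be clustered by an explicit procedure, and forgetting at any rate permits a fixed ensemble size after restarts.

Three questions remain open. We have not treated overlapping modes for which no labelling rule is available, nor the $k$-means scheme used in the experiments of \cite{RC}. We do not know when restarts can be avoided at the same ensemble size. Finally, our lower bound uses a small nonzero departure from the mixture form, and we have not determined the minimax rate for exact mixtures.

\end{document}
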